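# Asymptotically minimax polynomial estimation of a function with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise Sobolev function of smoothness $m$ is observed in white Gaussian noise of level $\varepsilon$. Pinsker's bound is known to remain attainable in the presence of jumps, though no longer by a linear estimator. We determine the degree which a polynomial estimator needs in order to attain it. The answer is governed by the set of admissible jump sizes. For an interval of sizes the critical degree is an explicit multiple of $\ln\varepsilon^{-1}$, and the transition has bounded width. For a general compact set the multiple is given by a Green function. A fixed degree suffices if and only if the set is finite. For $s$ sizes the least such degree is the first odd integer above $2s-2+\log_2(2m+1)$, and the optimal rate is found for every smaller degree.

*Key words:* Chebyshev polynomial; Jump size; Optimal constant; Polynomial estimator; Volterra filter

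## 1 Introduction

The theorem of Pinsker (1980) makes two assertions about a Sobolev ball. It gives the exact asymptotics of the minimax risk, and it says that a linear estimator attains it. Oudshoorn (1998) extended the first assertion to functions bounded by $B$ with finitely many separated jumps of size at least $L$. The constant is unchanged, and so involves neither $B$ nor $L$. The second assertion does not extend, since a single jump at an unknown place restricts linear estimators to a risk of order $\varepsilon$. For this weakness of linear methods see Nemirovskii, Polyak and Tsybakov (1985), Donoho and Johnstone (1998) and Arias-Castro and Donoho (2009).

How nonlinear, then, must an estimator be to recover Pinsker's constant? We measure nonlinearity by the degree of the estimator as a polynomial in the data. Such estimators are the Volterra filters of signal processing (Mathews (1991)). Their Bayes risk in high-dimensional problems was bounded from below, by means of Hermite expansions, by Schramm and Wein (2022).

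In this paper we answer the question, and $B$ and $L$ reappear in the answer. On Oudshoorn's class, estimators of degree $D$ attain Pinsker's constant if and only if
$$D-\frac{2m-1}{2m+1}\cdot\frac{\ln\varepsilon^{-2}}{\ln\frac{2B+L}{2B-L}}\longrightarrow+\infty ,$$
and no fixed degree improves on the linear rate. The obstacle is the unknown *size* of the jumps. If their absolute size is known, the degrees $1,3,5,\dots$ pay $\varepsilon,\varepsilon^{7/4},\varepsilon^{31/16},\dots$ for them. A cubic estimator is then asymptotically minimax precisely when $m\le3$, although the number, places and signs of the jumps, and the jumps of the derivatives, are all unknown.

Our estimators reduce their bandwidth near a jump, as do those of Lepski, Mammen and Spokoiny (1997), but with polynomials in place of tests. Chebyshev polynomials were used to bridge a gap in a parameter set by Wu and Yang (2019), and their replacement by Green functions is familiar from matrix iterations (Driscoll, Toh and Trefethen (1998)). For finitely many sizes we use a doubly exponential sequence of scales, resembling the grids of Perchet et al. (2016), and an algebraic identity in the spirit of Prony-type reconstruction (cf. Batenkov (2015)).

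## 2 The model and main results

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,d\mathcal W(t),\qquad t\in[0,1],\tag{2.1}$$
where $\mathcal W$ is a standard Wiener process. Fix an integer $m\ge1$, numbers $Q,B>0$ and $0<\kappa<1/2$, and a nonempty compact set $K\subset(0,2B]$. The class $\Phi(K)$ consists of the functions $f$ such that

**A1** $\sup|f|\le B$;

**A2** for some $S\ge0$ there are points $0=b_0<\dots<b_{S+1}=1$, with $b_{i+1}-b_i\ge\kappa$, such that $f\in W_2^m(b_i,b_{i+1})$ for each $i$ and $\sum_i\int_{b_i}^{b_{i+1}}(f^{(m)})^2\le Q$;

**A3** $|f(b_i+)-f(b_i-)|\in K$ for $i=1,\dots,S$.

Oudshoorn's class corresponds to $K=[L,2B]$. It has strict inequality in A1, which does not affect Theorem 2.1 or its proof.

Write $X(\psi)=\int\psi\,dX$, and let $\|\cdot\|$ be the norm of $\mathbf L_2=\mathbf L_2[0,1]$. An estimator has *degree at most $D$* if it is a finite sum of terms
$$X(\psi_1)\cdots X(\psi_k)\,\varphi,\qquad 0\le k\le D,\quad \psi_i,\varphi\in\mathbf L_2,$$
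or a limit of such sums in the norm $(\mathbf E_0\|\cdot\|^2)^{1/2}$. It may depend on $\varepsilon$ and on the parameters of the class. Put
$$R(\widehat f,f)=\mathbf E_f\|\widehat f-f\|^2,\qquad r_{\varepsilon,D}=\inf_{\deg\widehat f\le D}\ \sup_{f\in\Phi(K)}R(\widehat f,f).$$
Replacing $\widehat f(X)$ by $(\widehat f(X)-\widehat f(-X))/2$ does not increase the maximal risk. Hence $r_{\varepsilon,2n}=r_{\varepsilon,2n-1}$, and *we take $D$ odd throughout*. Pinsker's bound is
$$P_\varepsilon=(Q(2m+1))^{\frac1{2m+1}}\Big(\frac{m}{\pi(m+1)}\Big)^{\frac{2m}{2m+1}}\varepsilon^{\frac{4m}{2m+1}}.\tag{2.2}$$

**Theorem 2.1** *Let $K=[L,2B]$ with $0<L<2B$, and put*
$$\rho=\Big(\frac{2B+L}{2B-L}\Big)^{1/2},\qquad D_\varepsilon=\frac{2m-1}{2m+1}\cdot\frac{\ln\varepsilon^{-1}}{\ln\rho}.$$
*For small $\varepsilon$, uniformly in $D\ge1$,*
$$r_{\varepsilon,D}\asymp P_\varepsilon+\varepsilon\rho^{-D}.$$
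*For $D=D(\varepsilon)$ we have $r_{\varepsilon,D}/P_\varepsilon\to1$ if and only if $D-D_\varepsilon\to+\infty$.*

**Theorem 2.2** *Let $K$ have $s$ elements, fix $D$, and put $d=\max(1,D-2s+2)$. Then*
$$r_{\varepsilon,D}\asymp P_\varepsilon+\varepsilon^{2-2^{1-d}}.$$
*The ratio $r_{\varepsilon,D}/P_\varepsilon$ tends to $1$ if $2^d>2m+1$, and to infinity otherwise.*

For general $K$ define
$$\delta_D(K)=\inf\{\max_K|p|:\ p\text{ an even polynomial},\ \deg p<D,\ p(0)=1\},$$
$$g_K=-\lim_{D\to\infty}D^{-1}\ln\delta_D(K).$$
The limit exists because $\delta_{D+D'-1}\le\delta_D\delta_{D'}$. For $K=[L,2B]$ and $D=2n+1$, Chebyshev's theorem shows that the extremal polynomial is
$$p_D(a)=T_n\Big(\frac{4B^2+L^2-2a^2}{4B^2-L^2}\Big)\Big/\,T_n\Big(\frac{4B^2+L^2}{4B^2-L^2}\Big).$$
It satisfies $|p_D|\le1$ on $[-2B,2B]$, and
$$\delta_D([L,2B])=2/(\rho^{D-1}+\rho^{1-D}).\tag{2.3}$$
Thus $g_{[L,2B]}=\ln\rho$, and $g_K\in(0,\infty]$ for every $K$. Although we shall not need this, $g_K$ is the value at $0$ of the Green function of the complement of $K\cup-K$ with pole at infinity. It is infinite exactly when $K$ has capacity zero (cf. Ransford (1995), Ch. 5).

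**Theorem 2.3** *(i) If $K$ is infinite, then $r_{\varepsilon,D}\asymp\varepsilon$ for every fixed $D$.*

*(ii) Let $D/\ln\varepsilon^{-1}\to x\in(0,\infty)$. If $xg_K>\frac{2m-1}{2m+1}$, then $r_{\varepsilon,D}/P_\varepsilon\to1$. Otherwise $r_{\varepsilon,D}=\varepsilon^{1+xg_K+o(1)}$.*

The estimator is built in Sections 2.1–2.3. In Section 2.4 we state the lower bounds and deduce the theorems. The lemmas are proved in Section 3.

From now on $\varepsilon$ is small. Positive constants $c,C$ and $o$-terms are uniform in $f$ and $t$, and also in $D$ unless $D$ is fixed. For a random variable $\xi$ we write $\|\xi\|_r=(\mathbf E_f|\xi|^r)^{1/r}$.

### 2.1 Choice of the kernel

We need a nearly optimal linear method which is local. For a kernel $H$ with Fourier transform $\mathcal FH$, put $\beta_H=\sup_{\omega\neq0}|1-\mathcal FH(\omega)|/|\omega|^m$.

**Lemma 2.4** *For every $\zeta>0$ there are a bounded kernel $H$ supported in $[-1,1]$, with $\int H=1$ and $\int x^iH=0$ for $0<i<m$, and a bandwidth $h_*=c_\zeta\varepsilon^{2/(2m+1)}$, such that*
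$$\varepsilon^2h_*^{-1}\textstyle\int H^2+Q\beta_H^2h_*^{2m}\le(1+\zeta)P_\varepsilon .$$

Fix $\zeta$ and $H$; constants may depend on them. Put $H_h=h^{-1}H(\cdot/h)$. Let $\tau(t)$ be the distance from $t$ to the nearest jump-point, with $\tau=\infty$ if $S=0$. On the set $E_h=\{t\in[h,1-h]:\tau(t)>h\}$,
$$|H_h*f-f|\le Ch^{m-1/2},\qquad \int_{E_h}(H_h*f-f)^2\le Q\beta_H^2h^{2m}.\tag{2.4}$$
The first bound follows from Taylor's formula. For the second, extend each piece of $f$ to the line by its Taylor polynomials of degree $m-1$ at the two ends. The bias is obtained from the $m$th derivative of this extension by the Fourier multiplier $(\mathcal FH(h\omega)-1)/(i\omega)^m$. Apply Plancherel's identity and sum over the pieces.

### 2.2 Linear estimation with known jump-points

Let $\Delta\in(0,\varepsilon]$ and a fixed $\nu\in(0,1/4]$ be given; they are chosen in Lemma 2.5. Put
$$\bar R=\max(P_\varepsilon,\Delta),\quad M=\varepsilon^{-\nu},\quad h_0=h_*P_\varepsilon/\bar R,\quad h_j=\max(h_0M^{-j},\varepsilon^2M).$$
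Let $J$ be the first index with $h_J=\varepsilon^2M$. Then
$$J\le2/\nu,\quad h_1=h_0/M,\quad h_j\le Mh_{j+1},\quad h_0\asymp\varepsilon^2/\bar R,\quad h_0^{2m}\le CP_\varepsilon.$$

For $t\in[h_0,1-h_0]$ let
$$Y_j(t)=\int H_{h_j}(t-x)\,dX(x),\qquad Z_j=Y_{j+1}-Y_j.$$
Within distance $h_0$ of $0$ or $1$, define $Y_0(t)$ by a bounded one-sided kernel with the same moments as $H$ up to order $m-1$, and with the smaller bandwidth $h_1$.

With $U_j=\{t:\tau(t)\le h_j\}$, consider the pseudo-estimator
$$f^*=Y_0+\sum_{j<J}\mathbf I_{U_j}Z_j .$$
On $E_{h_0}$ it equals $Y_0$, and its risk there is at most $(1+\zeta)\bar R$ by Lemma 2.4 and (2.4). On $U_{j-1}\setminus U_j$ it equals $Y_j$, with risk at most $Ch_{j-1}(\varepsilon^2/h_j+h_j^{2m-1})$. The two boundary intervals obey the same bound with $j=1$. The set $U_J$ contributes at most $Ch_J$. Therefore
$$R(f^*,f)\le(1+\zeta)\bar R+C(\varepsilon^2M+P_\varepsilon/M).\tag{2.5}$$

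### 2.3 Polynomial detection of the jump-points

We replace the unknown indicators by *gates* $q_j(t)$. These are polynomials of degree at most $D-1$ in the data, and they vanish outside $I_0=[\kappa/2,1-\kappa/2]$. The proposed estimator is
$$\widehat f=Y_0+\sum_{j<J}q_jZ_j .$$
It has degree at most $D$, and
$$R(\widehat f,f)^{1/2}\le R(f^*,f)^{1/2}+\sum_{j<J}e_j,\qquad e_j^2=\mathbf E_f\int_{I_0}(q_j-\mathbf I_{U_j})^2Z_j^2\,dt.\tag{2.6}$$

**Lemma 2.5** *In each of the following cases there are gates with $e_j^2\le C\Delta+o(\bar R)$ for all $j<J$.*

*(i) $K$ is arbitrary, $g\in(0,g_K)$ is fixed, $D=O(\ln\varepsilon^{-1})$, $\Delta=\varepsilon e^{-gD}$ and $\nu=1/(4m+2)$.*

*(ii) $K=[L,2B]$, $\rho^D\le\varepsilon^{-2}$, $\Delta=\varepsilon\rho^{-D}$ and $\nu=1/(4m+2)$.*

*(iii) $K$ has $s$ elements, $D$ is fixed, $d=D-2s+2\ge3$, $\nu=2^{1-d}$ and $\Delta=\varepsilon^2M$.*

In (i) and (ii) we have $\varepsilon^2M=o(P_\varepsilon)$. Since $\zeta$ is arbitrary, (2.5) and (2.6) give in all three cases
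$$r_{\varepsilon,D}\le C(P_\varepsilon+\Delta),\qquad\text{and}\qquad \limsup r_{\varepsilon,D}/P_\varepsilon\le1\quad\text{if }\Delta=o(P_\varepsilon).\tag{2.7}$$

### 2.4 The lower bounds and the framework of the proof

Let $I=[\kappa,1-\kappa]$, and let $\sigma_b(t)=\frac12\operatorname{sign}(t-b)$ for $b\in I$. The first lower bound rests on extrapolating the bias of an estimator to jump size zero, where only its linear part matters.

**Lemma 2.6** *Let $\pi$ be a prior on the jump-free members of $\Phi(K)$, with Bayes risk $\mathcal B(\pi)$. Let $K'\subset K$ be compact and nonempty. Suppose $f_0\pm a\sigma_b\in\Phi(K)$ for all $f_0$ in the support of $\pi$, $a\in K'$ and $b\in I$. Then, with $c$ depending only on $\kappa$ and $\min K$,*
$$r_{\varepsilon,D}\ge\mathcal B(\pi)+\frac{c\,\varepsilon^2\delta_D(K')^2}{r_{\varepsilon,D}+\varepsilon^2}.$$

**Lemma 2.7** *In case (iii) of Lemma 2.5, $r_{\varepsilon,D}\ge c\,\varepsilon^{2-2^{1-d}}$.*

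We now choose the prior. By Pinsker's theorem, the minimax risk over periodic functions with $\|f^{(m)}\|^2\le Q$ is $(1+o(1))P_\varepsilon$ (Tsybakov (2009), Theorem 3.1). Let $\Theta$ be the subset on which the first $k_0=\lceil\varepsilon^{-1/(2m+1)}\rceil$ trigonometric coefficients vanish. Those coefficients can be estimated with total risk $k_0\varepsilon^2=o(P_\varepsilon)$, so $\Theta$ also has minimax risk $(1+o(1))P_\varepsilon$.

The set $\Theta$ is compact, so its minimax risk is the supremum of the Bayes risks (Johnstone (2019), Theorem 4.12). Hence some prior $\pi_\varepsilon$ on $\Theta$ has $\mathcal B(\pi_\varepsilon)\ge(1-o(1))P_\varepsilon$. By the Cauchy–Schwarz inequality, members of $\Theta$ are bounded by $\eta=Ck_0^{-1/2}$. Thus $\Theta\subset\Phi(K)$. Using also Lemma 2.6 with the point mass at $0$ and $K'=K$, we find
$$r_{\varepsilon,D}\ge(1-o(1))P_\varepsilon,\qquad r_{\varepsilon,D}\ge c\,\varepsilon\,\delta_D(K).\tag{2.8}$$

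For Theorem 2.1, apply Lemma 2.6 to $\pi_\varepsilon$ and $K'=[L,2B-3\eta]$. If $\rho^D\le\varepsilon^{-2}$, then $\eta D\to0$, and (2.3) for this interval gives $\delta_D(K')\ge\rho^{-D}/2$. Consequently
$$r_{\varepsilon,D}\ge(1-o(1))P_\varepsilon+c\,(\varepsilon\rho^{-D})^2/r_{\varepsilon,D}.\tag{2.9}$$
For larger $D$ the last term is $o(P_\varepsilon)$, so (2.9) holds for all $D$. It gives the lower bound on the rate. It also shows that $r_{\varepsilon,D}/P_\varepsilon\to1$ forces $\varepsilon\rho^{-D}=o(P_\varepsilon)$.

The upper bound and the converse implication follow from (2.7) in case (ii). When $\rho^D>\varepsilon^{-2}$, we first lower $D$ to the largest value allowed there. Since $\varepsilon\rho^{-D}/P_\varepsilon\asymp\rho^{D_\varepsilon-D}$, Theorem 2.1 is proved.

Every $K$ lies in some interval $[L,2B]$, so $r_{\varepsilon,D}\le r_{\varepsilon,1}\le C\varepsilon$ always. If $K$ has more than $(D-1)/2$ elements, then $\delta_D(K)>0$. With (2.8), this proves Theorem 2.3(i) and the case $d=1$ of Theorem 2.2.

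The case $d\ge3$ follows from (2.7), (2.8) and Lemma 2.7; note that $2^d\ne2m+1$. Finally, Theorem 2.3(ii) follows from (2.8) and from (2.7) in case (i), on letting $g\uparrow g_K$.

## 3 Proofs

**Proof of Lemma 2.4**

The kernel with Fourier transform $(1-|\omega|^m)_+$ has $\beta_H=1$ and $\int H^2=2m^2/(\pi(m+1)(2m+1))$. For this kernel the minimum over $h$ of $\varepsilon^2h^{-1}\int H^2+Q\beta_H^2h^{2m}$ is $P_\varepsilon$. That minimum is unchanged by rescaling the kernel. It therefore suffices to approximate these two values by those of a compactly supported kernel with the required moments.

Take a smooth, even, compactly supported $\phi$, equal to $1$ near $0$, with $(1-|\omega|^m)_+\le\phi\le1$, and close to this lower bound in $\mathbf L_2(\mathbf R)$. Its inverse transform $H^0$ is a Schwartz function. It has integral $1$, vanishing higher moments and $\beta_{H^0}\le1$.

Truncate $H^0$ to $[-T,T]$, and add a polynomial of degree less than $m$ on $[-1,1]$ which restores the moments of order less than $m$. Call the result $H$. As $T\to\infty$ we have $\int(H-H^0)^2\to0$ and
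$$\sup_{\omega\ne0}|\omega|^{-m}|\mathcal F(H-H^0)(\omega)|\le\int|x|^m|H-H^0|\,dx\to0.\qquad\square$$

**Proof of Lemma 2.5**

We begin with two estimates used in all three cases. Since $Z_j(t)$ is Gaussian, $\mathbf E_f\xi^2Z_j^2\le C\|\xi\|_4^2\,\mathbf E_fZ_j^2$ for any $\xi$. We have $\mathbf E_fZ_j^2\le C$ on $I_0$. On $I_0\setminus U_j$, (2.4) gives
$$\mathbf E_fZ_j^2\le C\varepsilon^2/h_{j+1}+v_j,\qquad 0\le v_j\le Ch_j^{2m-1},\qquad\int_{I_0\setminus U_j}v_j\le Ch_j^{2m}.\tag{3.1}$$
Suppose that a gate satisfies $\|1-q_j\|_4\le\alpha$ on $U_j$, $\|q_j\|_4\le C$ on the strip $h_j<\tau\le h_j+nh_{j+1}$, and $\|q_j\|_4\le\beta$ elsewhere. Integration over the three sets gives
$$e_j^2\le C\big\{\alpha^2h_j+n(\varepsilon^2+P_\varepsilon/M)+\beta^2(\varepsilon^2/h_{j+1}+h_j^{2m})\big\}.\tag{3.2}$$

Next, for $t\in I_0$ and $0<\mu\le\lambda<\kappa/4$, consider the following variant of Oudshoorn's statistic:
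$$w(t;\lambda,\mu)=\frac1\mu\int_{t+\lambda}^{t+\lambda+\mu}dX-\frac1\mu\int_{t-\lambda-\mu}^{t-\lambda}dX .$$
By A1, A2 and the Sobolev interpolation inequality, $\int(f')^2\le C$ on each piece. Thus the pieces are uniformly Hölder continuous with exponent $1/2$, and
$$w=a+z,\qquad z\text{ Gaussian},\qquad \mathbf E_fz^2\le C(\lambda+\varepsilon^2/\mu).\tag{3.3}$$
Here $a\in[-2B,2B]$ is nonrandom and $z$ need not be centred. We take $a$ to be the signed jump if $\tau(t)\le\lambda$, zero if $\tau(t)>\lambda+\mu$, and $\mathbf E_fw$ otherwise.

*Case (i).* Let $r_0=8m+5$. There is a fixed even polynomial $p$, of degree at most some $l$, with
$$\max_K|p|<e^{-gl},\qquad p(a)=1+O(|a|^{r_0})\quad(a\to0).$$
Indeed, choose $g'\in(g,g_K)$ and an even $p_0$ of degree at most $l_0$, with $l_0\ge1$, such that $p_0(0)=1$ and $\max_K|p_0|\le e^{-g'l_0}$. Multiply $p_0^k$ by the Taylor polynomial of $p_0^{-k}$ at $0$ of degree less than $r_0$. The coefficients of the latter grow polynomially in $k$, so a large $k$ and $l=kl_0+r_0$ will do.

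Put $n=\lfloor(D-1)/l\rfloor$ and
$$q_j(t)=1-\prod_{i=1}^np(w_i),\qquad w_i=w\big(t;\,h_j+(i-1)h_{j+1},\,h_{j+1}\big)=a_i+z_i .$$
For $n=0$ this means $q_j=0$, and (3.4) below is immediate. Otherwise, since $n=O(\ln\varepsilon^{-1})$ and $h_0\le CM^{-4}$, (3.3) gives $\|z_i\|_r\le C(r/M)^{1/2}$ for all $r\ge1$. Hence
$$\|p(w_i)-p(a_i)\|_{4n}\le C(n/M)^{1/2},$$
and the bound improves to $C(n/M)^{r_0/2}$ when $a_i=0$. We apply Hölder's inequality on each of the three sets.

- On $U_j$ every $|a_i|$ lies in $K$. So $\|1-q_j\|_4\le e^{-gln}\le Ce^{-gD}$.
- On the strip, all but at most one of the $|a_i|$ lie in $K\cup\{0\}$, because the windows are nested. So $\|1-q_j\|_4\le C(1+C(n/M)^{1/2})^n\le C$.
- Elsewhere every $a_i$ is zero. So $\|q_j\|_4\le(1+C(n/M)^{r_0/2})^n-1\le\varepsilon$.

By (3.2), whatever the value of $\Delta$,
$$e_j^2\le Ce^{-2gD}h_j+o(P_\varepsilon).\tag{3.4}$$
In case (i) we have $e^{-2gD}h_0\le C\Delta^2/\bar R\le C\Delta$, as required.

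*Case (ii).* For $j\ge1$ use the preceding gates with $g=(1-\nu/4)\ln\rho$. As $\rho^D\le\varepsilon^{-2}$,
$$e^{-2gD}h_j\le\rho^{-2D}Mh_1=\rho^{-2D}h_0\le C\Delta ,$$
so (3.4) suffices.

For $j=0$ no loss in the exponent is allowed, and we take
$$q_0(t)=1-p_D(w(t;h_0,h_1)).$$
Let $p$ be a polynomial of degree at most $D$ and $E$ an interval. Markov's inequality gives $\max_E|p^{(i)}|\le(2D^2/|E|)^i\max_E|p|$. By Taylor's formula,
$$|p(a+z)|\le e^{2D^2|z|/|E|}\max_E|p|,\qquad a\in E.$$
Since $p_D(0)=1$ and $p_D'(0)=0$, the same argument gives $|1-p_D(z)|\le CD^4z^2e^{CD^2|z|}$.

Here $z$ is Gaussian and $D^4\mathbf E_fz^2\le CD^4/M\to0$, so the exponential factors have bounded moments. Take $E=\pm[L,2B]$ on $U_0$, and $E=[-2B,2B]$ on the strip. Then (3.2) applies with
$$\alpha=C\rho^{-D},\qquad n=1,\qquad\beta=CD^4/M.$$
As $\varepsilon^2/h_1\le CM\bar R$, we obtain $e_0^2\le C\Delta+o(P_\varepsilon)+CD^8\bar R/M=C\Delta+o(\bar R)$.

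*Case (iii).* Now
$$M^4\le\varepsilon^{-1},\qquad\varepsilon^2M^{2^{d-1}}=\varepsilon,\qquad\varepsilon^2M^{2^d}=1.$$
Moreover $h_0\ge c\varepsilon^{2/3}>\varepsilon$ and $Mh_0\le C\Delta/\bar R\le C$. Choose polynomials $u_1,u_2$ of degree less than $s$ such that
$$a^2u_1(a^2)=a^{d-1}u_2(a^2)=1\qquad\text{for }|a|\in K.$$
We treat coarse and fine scales separately.

*Scales $h_j>\varepsilon$.* At these scales the jumps of the derivatives of $f$ may bias $w$ too much. We use instead a quadratic statistic in which they cancel.

Put $\lambda=h_{j+1}=h_j/M$. Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbf Z}\chi(x-i)^2=1$. Define
$$W_t(\phi)=\lambda^{-1}\int\phi^{(m)}\Big(\frac{x-t}\lambda\Big)dX(x),$$
$$V(t)=\frac{(-1)^{m-1}}{(2m-2)!}\sum_{i=0}^{2m-2}(-1)^i\binom{2m-2}{i}W_t(x^i\chi)\,W_t(x^{2m-2-i}\chi).$$
On each side of a possible jump in $(t-\lambda,t+\lambda)$, replace $f$ by a Taylor polynomial of degree $m-1$. For the functions $\phi=x^i\chi$ this gives $W_t(\phi)=\Lambda\phi+z$. Here $\Lambda$ is a nonrandom linear functional, $|\Lambda\phi|\le C$, and $z$ is Gaussian with
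$$\mathbf E_fz^2\le C\eta_j^2,\qquad\eta_j^2=\varepsilon^2/\lambda+\lambda^{2m-1}.$$

If the window contains no jump, then $\Lambda=0$. Suppose it contains a jump of signed size $a$ at $t+\lambda y_0$. Integration by parts shows that $\Lambda\phi$ equals $-a\phi^{(m-1)}(y_0)$ plus a combination of lower derivatives of $\phi$ at $y_0$. On replacing $W_t$ by $\Lambda$, the statistic $V(t)$ becomes
$$\frac{(-1)^{m-1}}{(2m-2)!}(\Lambda\otimes\Lambda)\big[(x-y)^{2m-2}\chi(x)\chi(y)\big]=a^2\chi(y_0)^2,$$
because all derivatives of the bracket of total order below $2m-2$ vanish on the diagonal.

Let
$$\bar V(t)=\sum_{|i|\le M+1}V(t+i\lambda),\qquad q_j=\bar Vu_1(\bar V).$$
This gate has degree at most $2s\le D-1$. The error-free value of $\bar V$ lies in $[0,4B^2]$. It equals $a^2$ on $U_j$ and $0$ when $\tau>h_j+2\lambda$.

At most two of the windows contain a jump. Hence the error of $\bar V$, in any fixed norm $\|\cdot\|_r$, is at most $C(\eta_j+M\eta_j^2)$. When $\tau>h_j+2\lambda$ it is at most $CM\eta_j^2$. Also
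$$M^2\eta_j^2\le M^3\varepsilon+Mh_0\le C.$$
Thus (3.2) applies with $\alpha=C\eta_j$, $n=2$ and $\beta=CM\eta_j^2\le C/M$. Its main terms satisfy
$$\alpha^2h_j\le C(\varepsilon^2M+P_\varepsilon/M),$$
$$\beta^2\varepsilon^2/\lambda\le CM^2(\varepsilon^6\lambda^{-3}+\varepsilon^2\lambda)\le C(M^5\varepsilon^3+\varepsilon^2)\le C\varepsilon^2M.$$
Therefore $e_j^2\le C\Delta+o(P_\varepsilon)$.

*Scales $h_j\le\varepsilon$.* Here $j\ge1$. Put $\lambda_i=\max(h_j,\varepsilon^2M^{2^i})$ for $1\le i\le d$, so that $\lambda_{d-1}=\varepsilon$ and $\lambda_d=1$. Let
$$q_j=w_1\cdots w_{d-1}\,u_2(w_1^2),\qquad w_i=w(t;\lambda_i,\lambda_i)=a_i+z_i .$$
The degree is at most $d-1+2s-2=D-1$. For $i<d$ we have $\lambda_i\le\varepsilon$, so (3.3) gives
$$\mathbf E_fz_i^2\le C\varepsilon^2/\lambda_i\le CM^{-2^i}.$$
In particular $\|q_j\|_4\le C$ everywhere. On $U_j$ every $a_i$ equals the jump, so $\|1-q_j\|_4^2\le C\varepsilon^2/h_j$. This set contributes at most $C\varepsilon^2$ to $e_j^2$.

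Divide $I_0$ into $d$ sets, the $i$th being that on which exactly $i-1$ of the numbers $2\lambda_1,\dots,2\lambda_{d-1}$ are smaller than $\tau$. The $i$th set has length at most $C\lambda_i$. On it $a_1=\dots=a_{i-1}=0$, so Hölder's inequality gives $\|q_j\|_4^2\le CM^{2-2^i}$. Consequently
$$\int_{I_0}\|q_j\|_4^2\,dt\le C\sum_{i=1}^d\lambda_iM^{2-2^i}\le C(h_j+\varepsilon^2M^2)\le CMh_{j+1}.$$
By (3.1), $e_j^2\le C(\varepsilon^2M+h_1^{2m})=C\Delta+o(P_\varepsilon)$. $\square$

**Proof of Lemma 2.6**

In both lower bounds we may assume that the estimator is a finite sum. Indeed, polynomials $\xi$ of degree at most $D$ in Gaussian variables satisfy $\|\xi\|_4\le3^{D/2}\|\xi\|_2$ (Janson (1997), Theorem 5.10). Applying the Cauchy–Schwarz inequality to the likelihood ratio, we get for any $U$ of degree at most $D$
$$\mathbf E_f\|U\|^2\le e^{B^2/(2\varepsilon^2)}3^D\,\mathbf E_0\|U\|^2,\qquad f\in\Phi(K).$$
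So for given $\varepsilon$ and $D$, the risks of approximating finite sums converge uniformly on the class.

For a finite sum, $\mu(f)=\mathbf E_f\widehat f$ is a polynomial map of degree at most $D$ on $\mathbf L_2$. Let $\mu_t(f)$ be its value at $t$, and $\mu_t^{(k)}(f)$ the $k$th derivative with respect to $f$. The Hermite expansion under $\mathbf P_f$ gives
$$\mathbf E_f(\widehat f(t)-f(t))^2=(\mu_t(f)-f(t))^2+\sum_{k=1}^D\frac{\varepsilon^{2k}}{k!}\|\mu_t^{(k)}(f)\|_{HS}^2 ,\tag{3.5}$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Let $R$ be the maximal risk of $\widehat f$, and put
$$F_b(a)=\int\{\mu(f_0+a\sigma_b)-f_0-a\sigma_b\}\,\pi(df_0).$$
This is the mean error when $f_0$ is drawn from $\pi$. For fixed $a$ and $b$ the drift $a\sigma_b$ can be removed from the data, and $\widehat f-a\sigma_b-F_b(a)$ is then an estimator of $f_0$. Splitting the error into its mean and its centred part gives
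$$R\ge\mathcal B(\pi)+\|F_b(a)\|^2,\qquad|a|\in K',\ b\in I.\tag{3.6}$$

We have $F_b'(0)=(A-\mathrm{Id})\sigma_b$, where $A=\int\mu'(f_0)\,\pi(df_0)$. By (3.5) and convexity, $\|A\|_{HS}^2\le R/\varepsilon^2$. Divide $I$ into $n=\lfloor4R/\varepsilon^2\rfloor+1$ intervals of length $\ell=|I|/n$, with endpoints $t_0,\dots,t_n$. The functions $\psi_i=\ell^{-1/2}(\sigma_{t_{i-1}}-\sigma_{t_i})$ are orthonormal. Hence
$$n\le2\sum_i\|A\psi_i\|^2+2\sum_i\|(A-\mathrm{Id})\psi_i\|^2\le\frac n2+\frac{8n}\ell\max_i\|F_{t_i}'(0)\|^2 .$$
So for some $b\in I$,
$$\|F_b'(0)\|^2\ge\ell/16\ge c\,\varepsilon^2/(R+\varepsilon^2).$$

Project $F_b(a)$ on the direction of $F_b'(0)$. The odd part of the resulting real polynomial has the form $\|F_b'(0)\|\,a\,p(a)$, where $p$ is even, $\deg p<D$ and $p(0)=1$. Therefore
$$\max_{|a|\in K'}\|F_b(a)\|\ge\|F_b'(0)\|\,(\min K)\,\delta_D(K').$$
Insert this in (3.6) and let $R\downarrow r_{\varepsilon,D}$. $\square$

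**Proof of Lemma 2.7**

Let $\widehat f$ be a finite sum with maximal risk $R$. We may take it odd in $X$, so that $\mu$ is odd.

We first reduce the degree from $D$ to $d$. Write $K=\{a_1,\dots,a_s\}$. By Descartes' rule, a nontrivial combination of $s$ distinct powers has fewer than $s$ positive zeros. Hence there are $c_1,\dots,c_s$ with
$$\sum_ic_ia_i=1,\qquad\sum_ic_ia_i^k=0\quad\text{for odd $k$ with }d<k\le D.$$
The map $\tilde\mu(f)=\sum_ic_i\mu(a_if)$ has degree at most $d$. Applying (3.5) to the functions $a_i\sigma_b$, we get for every $b\in I$
$$\int_0^1\Big\{(\tilde\mu_t(\sigma_b)-\sigma_b(t))^2+\sum_{k=1}^d\varepsilon^{2k}\|\tilde\mu_t^{(k)}(\sigma_b)\|_{HS}^2\Big\}dt\le CR .$$
By Fubini's theorem there is a $t$ in the middle third of $I$ at which the expression in braces has integral over $b\in I$ at most $CR$. Fix this $t$.

Choose $y\in\{-\frac12,\frac12\}$ with $|\tilde\mu_t(\sigma_t)-y|\ge\frac12$. Let $I'\subset I$ be the open interval of length $|I|/3$, with endpoint $t$, consisting of points $b$ for which $\sigma_b(t)=y$. Put
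$$G_0(b)=\tilde\mu_t(\sigma_b)-y,\qquad G_k(b)=\varepsilon^k\tilde\mu_t^{(k)}(\sigma_b)\quad(1\le k\le d),\qquad x_k=\|G_k(t)\|_{HS}.$$
Then $x_0\ge\frac12$, and
$$\int_{I'}\|G_k(b)\|_{HS}^2\,db\le CR,\qquad0\le k\le d.\tag{3.7}$$
Since $\|\sigma_b-\sigma_t\|^2=|b-t|$, Taylor's formula at $\sigma_t$ gives
$$\|G_k(b)-G_k(t)\|_{HS}\le\sum_{i=1}^{d-k}\frac{x_{k+i}}{i!}\Big(\frac{|b-t|^{1/2}}\varepsilon\Big)^i.\tag{3.8}$$

Let $\theta=\varepsilon^{2^{-d}}$, and let $k\le d$ be the largest index with $x_k\ge\frac12\theta^{2^k-1}$. Such an index exists, because $k=0$ qualifies. For $1\le i\le d-k$,
$$x_{k+i}<\tfrac12\theta^{2^{k+i}-1}\le x_k\theta^{2^k(2^i-1)}\le x_k\theta^{i2^k}.$$
Put $\ell=\varepsilon^2\theta^{-2^{k+1}}$, which is at most $1$. If $|b-t|\le\ell/9$, the right-hand side of (3.8) is at most $(e^{1/3}-1)x_k\le x_k/2$. Thus $\|G_k\|_{HS}\ge x_k/2$ on a part of $I'$ of length at least $c\ell$. By (3.7),
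$$R\ge c\,\ell\,x_k^2\ge c\,\varepsilon^2\theta^{-2^{k+1}}\theta^{2^{k+1}-2}=c\,\varepsilon^{2-2^{1-d}}.\qquad\square$$
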